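\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,cite}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A sharp integrability threshold for the passage from mean field games to the best reply strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barker derived the best reply strategy (BRS) from stochastic mean field games by model predictive control (MPC), for running costs with Lipschitz gradient. We determine how far this assumption can be relaxed for a pair interaction $K*m$ on the torus $\T^d$, $d\ge2$, with constant noise, quadratic control cost and smooth data. If $K\in L^d$, then for a short planning horizon $\tau$ the MPC trajectory is unique and lies within $O(\tau)$ of a BRS equation, as long as that equation has a smooth solution. The exponent $d$ cannot be lowered. For $K=-\kappa|x|^{-s}$ with $1<s<2$ and any $\kappa>0$, the equilibria that minimise the potential of the game gather the population near a single point, in time average, although for small $\kappa$ the BRS remains smooth. At $s=1$, which includes the three-dimensional Newtonian kernel, the outcome depends on $\kappa$.
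\end{abstract}

\subsubsection*{Key words}
Mean field games, best reply strategy, model predictive control, singular interactions, Keller--Segel equation

\subsubsection*{AMS subject classification}
Primary: 49N80, 35Q89; Secondary: 93B45, 35Q92.

\section{Introduction}

Agents in a mean field game (MFG) \cite{LL,HMC} anticipate the whole future of the population. Agents who follow the best reply strategy (BRS) \cite{DLR} only descend the gradient of their present cost. Degond, Herty and Liu \cite{DHL} connected the two models through model predictive control (MPC): the agents solve a rescaled game on a window of length $\tau$, act on the solution, and plan again. Barker \cite{Barker} added noise and a terminal cost. Theorem 3.5 of that paper discretises the Hamilton--Jacobi--Bellman equation in time to identify the resulting dynamics with the BRS, up to an error $O(\tau)$. It assumes that the running cost $h(x,m)$ has a Lipschitz gradient, which for a pair interaction $h=K*m$ means $K\in C^{1,1}$. The stationary versions of the two models are compared in \cite{BDW}.

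The closest rigorous results we know concern two neighbouring schemes. Bardi and Cardaliaguet \cite{BC}, following \cite{BLL}, model short-sightedness by a large discount rate and obtain aggregation equations for Lipschitz, semiconcave kernels. Baradat, Hraivoronska and Santambrogio \cite{BHS} treat the entropic JKO scheme, which is MPC with a terminal cost only, with $C^2$ interaction kernels. Both prove convergence along subsequences, without a rate, and neither allows an unbounded kernel. Attractive Riesz kernels $-|x|^{-s}$ have been studied in ergodic MFGs \cite{BeCe,Be}, where for quadratic control cost the energy is bounded below when $s<2$. Attractive local costs in time-dependent MFGs are studied in \cite{CT}.

This paper finds the exact integrability of $K$ that the MPC limit needs. We work at the mean field level, on the torus of dimension $d\ge2$, with constant noise and smooth data. Theorem \ref{thm:conv} shows that if $K\in L^d$, with no condition on sign, symmetry or size, then for small $\tau$ the MPC trajectory is unique and follows the BRS to order $\tau$ while the BRS is smooth. (The weight of $K$ in the limit depends on how much of each plan is carried out; see Section \ref{sec:traj}.) Theorem \ref{thm:collapse} shows that for $K=-\kappa|x|^{-s}$ with $1<s<2$ the potential-minimising equilibria collapse, in time average, to Dirac masses. A trajectory that follows a smooth BRS solution still exists, but in the first window every agent strictly prefers the collapse. Together these results show that all trajectories converge, for all $K\in L^q$, if and only if $q\ge d$.

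For Riesz kernels the threshold is $s=1$ in every dimension. It differs both from $s=0$, beyond which the free energy of the BRS is unbounded below, and from $s=2$, beyond which the energy of the game is. The heuristic reason is as follows. Holding a cluster of width $\ell$ together against the noise for one window costs $\tau\ell^{-2}$ and earns $\kappa\ell^{-s}$. For the best $\ell$ the net gain is of order $\tau^{-s/(2-s)}$. Crossing the torus within a window costs $\tau^{-1}$, so gathering pays when $s>1$. The converse must exclude every concentrated equilibrium, minimising or not. Its main ingredient is Lemma \ref{lem:density}: a running cost of total size $A$ can raise the maximum of the density by at most a factor $CA^d$, whereas the Feynman--Kac formula only gives $e^{CA}$.

Section 2 sets up the scheme. Section 3 proves convergence and Section 4 proves collapse. Section 5 applies both results to Lebesgue classes and to Keller--Segel kernels, and Section 6 lists what remains open. Two existence lemmas are proved in the Appendix. Borrowed techniques are credited where they are used.

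\section{Model predictive control with a pair interaction}

\subsection{The game on one window}

Let $\T^d=\R^d/\mathbb Z^d$, with distance $|x-y|$. A \emph{density} always has mass one. We write $P_t=e^{t\Delta}$, which acts on periodic functions on $\R^d$ by convolution with $G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. Fix a final time $T>0$. The following assumption is in force throughout.

\begin{itemize}
\item[\textbf{A}] $d\ge2$, $K\in L^1(\T^d)$, the terminal cost $g$ is smooth, the initial density $\rho_0$ is smooth and positive, and $0<\tau\le1/4$. We put $\Psi=g/T$.
\end{itemize}

An agent moves by $dX=u\,dt+\sqrt2\,dB$. Facing a flow of densities $m(t)$, the agent minimises
\[
\mathbb E\left[\int_0^\tau\Big(\frac12|u|^2+\frac1\tau (K*m(t))(X_t)\Big)dt+\Psi(X_\tau)\right].
\]
This is the rescaled cost of \cite[Theorem 3.5]{Barker}, with $\Delta t=\tau$, $f=0$, $\alpha=1$ and $\sigma=\sqrt2$.

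\begin{defn}
An \emph{equilibrium} from a smooth positive density $\mu$ is a classical solution $(w,m)$ on $[0,\tau]\times\T^d$ of
\begin{equation}\label{eq:mfg}
\begin{aligned}
-\partial_tw-\Delta w+\tfrac12|Dw|^2&=V, & w(\tau)&=\Psi,\\
\partial_tm-\Delta m-\dv(mDw)&=0, & m(0)&=\mu,
\end{aligned}
\end{equation}
with $V=\tau^{-1}K*m$.
\end{defn}

The optimal control is $u=-Dw$, and $w(0,x)$ is the cost of an agent who starts at $x$. By Schauder estimates and the maximum principle, equilibria are smooth and $m>0$.

\subsection{MPC trajectories and the BRS}\label{sec:traj}

Suppose that the agents carry out a fraction $\theta\in(0,1]$ of each plan. Put $t_n=n\theta\tau$, $W_n=[t_n,t_n+\tau]$ and $N=\lceil T/(\theta\tau)\rceil$.

\begin{defn}
An \emph{MPC trajectory} is a sequence of equilibria $(w_n,m_n)$ on the windows $W_n$, $0\le n<N$, with $m_0(0)=\rho_0$ and $m_n(t_n)=m_{n-1}(t_n)$. Its realised density is $m^\tau=m_n$ on $[t_n,t_{n+1}]$.
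\end{defn}

We compare $m^\tau$ with the BRS equation
\begin{equation}\label{eq:brs}
\partial_t\rho=\Delta\rho+\dv\big(\rho\,D(\beta K*\rho+\Psi)\big),\qquad\rho(0)=\rho_0 .
\end{equation}

\begin{itemize}
\item[\textbf{B}] $\beta\in[1/2,1]$, and \eqref{eq:brs} has a smooth solution $\rho$ on $[0,T']$ for some $T'>T$.
\end{itemize}

By Lemma \ref{lem:small}, such a solution exists when $\|K\|_1$ is small. The error will be measured by
\[
\eta=\tau+|1-\theta/2-\beta| .
\]

\begin{rmk}
At time $t\in W_n$, the fraction of the window that still lies ahead is $a_n(t)=1-(t-t_n)/\tau$. Its mean over $[t_n,t_{n+1}]$ is $1-\theta/2$, which is therefore the correct weight $\beta$ for fixed $\theta$. In \cite{Barker} the feedback is evaluated at the start of the window, and $\beta=1$. That equation is recovered here as $\theta\to0$, with $\eta=O(\tau)$ if $\theta=O(\tau)$. All our constants are independent of $\theta$.
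\end{rmk}

\section{Convergence for kernels in $L^d$}

\subsection{A trajectory that follows the BRS}

We first construct one convergent trajectory. This needs no more than $K\in L^1$.

\begin{prop}\label{prop:branch}
Assume \textbf{A} and \textbf{B}, and put $\bar w_n=\Psi+a_nK*\rho$. There are $\eta_0,C>0$, independent of $\tau$ and $\theta$, such that for $\eta\le\eta_0$ some MPC trajectory satisfies
\begin{equation}\label{eq:rate}
|m_n-\rho|+|w_n-\bar w_n|+|Dw_n-D\bar w_n|\le C\eta\quad\text{on }W_n\times\T^d,\quad 0\le n<N.
\end{equation}
\end{prop}

\begin{proof}
We solve for all windows at once, taking $\tau\le T'-T$. For a family $f=(f_n)_{n<N}$ of continuous functions or vector fields on $W_n\times\T^d$, define a norm of Chemin--Lerner type \cite{CL},
\[
\|f\|_{j,\lambda}=\sum_{\xi\in2\pi\mathbb Z^d}(1+|\xi|)^j\,\sup_n\sup_{t\in W_n}e^{-\lambda t}|\hat f_n(t,\xi)| .
\]
Then $\|ff'\|_{j,\lambda}\le\|f\|_{j,\lambda}\|f'\|_{j,0}$ and $\|f\|_{j,\lambda}\le\|f\|_{j,0}\le e^{\lambda T'}\|f\|_{j,\lambda}$. Let $k(n,r)=\min(n,\lfloor r/(\theta\tau)\rfloor)$, and for $t\in W_n$ set
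\[
(\cF f)_n(t)=\int_0^tP_{t-r}\dv f_{k(n,r)}(r)\,dr,\qquad(\cB f)_n(t)=\int_t^{t_n+\tau}P_{r-t}f_n(r)\,dr .
\]
The family $\zeta=\cF f$ solves $\partial_t\zeta_n-\Delta\zeta_n=\dv f_n$, with $\zeta_0(0)=0$ and $\zeta_n(t_n)=\zeta_{n-1}(t_n)$. On the mode $\xi$, the operator $\cF$ gains the factor $|\xi|/(\lambda+|\xi|^2)$. Hence
\begin{equation}\label{eq:F}
\|\cF f\|_{j,\lambda}+\|DK*\cF f\|_{j,\lambda}\le\omega(\lambda)\|f\|_{j,\lambda},\qquad
\omega(\lambda)=\lambda^{-1/2}+\sup_\xi\frac{|\xi|^2|\hat K(\xi)|}{\lambda+|\xi|^2},
\end{equation}
and $\omega(\lambda)\to0$ as $\lambda\to\infty$ by the Riemann--Lebesgue lemma. The operator $\cB$ gains the factor $e^{\lambda\tau}\min(\tau,|\xi|^{-2})$. Writing $\|\cdot\|=\|\cdot\|_{2,\lambda}$, we get for $\lambda\tau\le1$
\begin{equation}\label{eq:B}
\|\cB f\|\le3\tau\|f\|,\qquad\|D\cB f\|\le3\sqrt\tau\,\|f\| .
\end{equation}

Put $m_n=\rho+\zeta_n$, $w_n=\bar w_n+z_n$ and $Z=Dz$. The equations for an MPC trajectory become
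\begin{equation}\label{eq:fixed}
\zeta=\zeta^\circ+\cF(\zeta D\bar w+\rho Z+\zeta Z),\qquad
z=\cB\big(\tau^{-1}K*\zeta+R-D\bar w\cdot Z-\tfrac12|Z|^2\big),
\end{equation}
where
\[
\zeta^\circ=\cF\big((a-\beta)\rho\,DK*\rho\big),\qquad R_n=a_nK*\partial_t\rho+\Delta\bar w_n-\tfrac12|D\bar w_n|^2 .
\]
Since $0\le a_n\le1$, each norm $\|\cdot\|_{j,0}$ of $\rho$, $\bar w$ and $R$ is bounded independently of $\tau$ and $\theta$.

To estimate $\zeta^\circ$, let $b_n(t)=\int_0^t(a_{k(n,r)}(r)-\beta)\,dr$. The mean of $a_k$ over $[t_k,t_{k+1}]$ is $1-\theta/2$, so $|b_n|\le C\eta$. With the smooth function $H=\dv(\rho\,DK*\rho)$, integration by parts gives
\[
\zeta_n^\circ(t)=b_n(t)H(t)-\int_0^tb_n(r)P_{t-r}(\partial_tH-\Delta H)(r)\,dr .
\]
Thus $\|\zeta^\circ\|+\|DK*\zeta^\circ\|\le C\eta$.

Given $(\zeta,Z)$, define $\tilde\zeta$ by the first right-hand side in \eqref{eq:fixed}. Define $\tilde z$ by the second, with $\tilde\zeta$ in place of $\zeta$. Consider the map $(\zeta,Z)\mapsto(\tilde\zeta,D\tilde z)$ on the ball $\|\zeta\|+\|Z\|\le e^{-\lambda T'}$. By \eqref{eq:B} we have $\|D\cB(\tau^{-1}K*f)\|\le3\|DK*f\|$ and $\|D\cB R\|\le C\tau$. So by \eqref{eq:F} and \eqref{eq:B} the map has Lipschitz constant at most $C(\omega(\lambda)+\sqrt\tau)$, and the image of $0$ has norm at most $C\eta$, with $C$ independent of $\lambda$.

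Choose first $\lambda$ large and then $\eta_0$ small. The map is a contraction of the ball, and its fixed point has norm at most $2C\eta$. By \eqref{eq:fixed}, also $\|z\|=O(\eta)$. The functions $\zeta_n$ and $Dz_n$ are continuous in time with values in $C^2$, so the solution is classical and satisfies \eqref{eq:rate}.
\end{proof}

\begin{rmk}
For fixed $\theta$ and $\beta=1-\theta/2$, \eqref{eq:fixed} gives $\zeta_0(\theta\tau/2)=\frac18\theta^2\tau H(0)+O(\tau^2)$. The order $\tau$ is therefore optimal whenever $H(0)\not\equiv0$.
\end{rmk}

\subsection{A polynomial bound on the density}

\begin{lem}\label{lem:density}
Let $(w,m)$ be a smooth solution of \eqref{eq:mfg} for an arbitrary smooth $V$, with $\mu$ a positive density. If $A\ge1+\tau\|V\|_\infty+\|\Psi\|_{C^2}$, then
\begin{equation}\label{eq:density}
\|m\|_\infty\le C_dA^d\|\mu\|_\infty\qquad\text{and}\qquad\|m\|_\infty\le C_d\big(\|\mu\|_\infty+(A/\tau)^{d/2}\big),
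\end{equation}
where $C_d$ depends only on $d$.
\end{lem}

\begin{rmk}
The proof uses the Hopf--Cole factorisation of quadratic MFGs \cite{Gueant} and the log-semiconvexity produced by the heat flow, which is used in \cite{EL} to limit concentration. The exponent $d$ has two halves. Agents travel a distance of order at most $\sqrt{A\tau}$, and they cannot be packed below the scale $\sqrt{\tau/A}$.
\end{rmk}

\begin{proof}
Extend all functions periodically to $\R^d$. Put $a=A/\tau\ge4$ and $\delta=1/(2a)$. The functions $\phi=e^{-w/2}$ and $\psi=m/\phi$ satisfy
\[
\partial_t\phi+\Delta\phi=\tfrac12V\phi,\qquad\partial_t\psi-\Delta\psi=-\tfrac12V\psi .
\]
Since $|V|\le a$, the maximum principle gives
\begin{equation}\label{eq:compare}
e^{-ar/2}\le\frac{\phi(t)}{P_r\phi(t+r)}\le e^{ar/2},\qquad e^{-ar/2}\le\frac{\psi(t+r)}{P_r\psi(t)}\le e^{ar/2}.
\end{equation}
Write $f\asymp f'$ if $f/f'$ lies between two positive absolute constants.

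Let $\cC_b$ be the class of positive functions $f$ for which $\log f+\frac b2|x|^2$ is convex. It is invariant under translations and under positive linear combinations, because sums of log-convex functions are log-convex. Hence $P_r$ preserves $\cC_b$, and $P_rf\in\cC_{1/(2r)}$ for every positive periodic $f$, since $G_r\in\cC_{1/(2r)}$. Also $e^{-\Psi/2}\in\cC_a$. Fix $t$ and apply \eqref{eq:compare} with $r=\min(\delta,\tau-t)$. In both cases we find a smooth $\Phi\in\cC_a$ with $\phi(t)\asymp\Phi$.

\emph{Case $t\le\delta/2$.} By \eqref{eq:compare}, $\phi(0)\asymp P_t\Phi$ and
\[
m(t,y)\le C\|\mu\|_\infty\,\Phi(y)\,P_t\big(1/P_t\Phi\big)(y).
\]
We may assume that $y=0$ and $\Phi(0)=1$. With $p=D\Phi(0)$ we have $\Phi(x)\ge\exp(p\cdot x-\frac a2|x|^2)$. Completing the square and using Jensen's inequality,
\[
P_t\Phi(x)\ge\exp\big(p\cdot x+t|p|^2-\tfrac a2|x+2tp|^2-adt\big).
\]
Now $G_t(x)e^{-p\cdot x-t|p|^2}=G_t(x+2tp)$ and $at\le1/4$. Therefore
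\[
P_t\big(1/P_t\Phi\big)(0)\le e^{adt}\int_{\R^d}G_t(x)e^{a|x|^2/2}\,dx=e^{adt}(1-2at)^{-d/2}\le C.
\]
So $m(t)\le C\|\mu\|_\infty$, which implies both bounds.

\emph{Case $t\ge\delta/2$.} Now $\psi(t)\asymp P_{\delta/2}\psi(t-\delta/2)\in\cC_{2a}$, so $m(t)\asymp f$ for some $f\in\cC_{3a}$. Such a function satisfies $f(y+x)+f(y-x)\ge2f(y)e^{-3a|x|^2/2}$. Averaging over $|x|<a^{-1/2}$ gives
\begin{equation}\label{eq:mean}
m(t,y)\le Ca^{d/2}\int_\Omega m(t),\qquad\Omega=\{x\in\R^d:|x-y|<a^{-1/2}\}.
\end{equation}
The ball $\Omega$ embeds in the torus, so the integral is at most $1$. This proves the second bound.

For the first bound, let $\mathbb P_x$ be the law in $\R^d$ of $dX=-Dw\,dt+\sqrt2\,dB$ with $X_0=x$. By Girsanov's theorem, its density with respect to the law of $x+\sqrt2B$ is
\[
\phi(0,x)^{-1}\exp\Big(-\frac12\int_0^\tau V(r,X_r)\,dr-\frac12\Psi(X_\tau)\Big).
\]
This density has mean one and the exponent lies in $[-A/2,A/2]$, so it is at most $e^A$. Let $R=\sqrt{8A\tau}\ge a^{-1/2}$. We bound $\mathbb P_x(X_t\in\Omega)$ by $1$ if $|x-y|\le2R$, and by $e^A\int_\Omega G_t(x'-x)\,dx'$ otherwise. Since $\int_{|x|>R}G_t\le2^{d/2}e^{-R^2/8t}\le2^{d/2}e^{-A}$,
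\[
\int_\Omega m(t)=\int_{\R^d}\mu(x)\,\mathbb P_x(X_t\in\Omega)\,dx\le\|\mu\|_\infty\big(CR^d+2^{d/2}|\Omega|\big)\le C\|\mu\|_\infty(A\tau)^{d/2}.
\]
Inserting this in \eqref{eq:mean} gives $m(t,y)\le CA^d\|\mu\|_\infty$.
\end{proof}

\subsection{Uniqueness of the trajectory}

We measure the singularity of $K$ by
\[
[K]=\limsup_{y\to\infty}\,y\,\big|\{|K|>y\}\big|^{1/d}.
\]
It vanishes for every $K\in L^d$, and equals $\kappa|\{x\in\R^d:|x|<1\}|^{1/d}$ for $K=-\kappa/|x|$ plus a bounded function. We also need an elementary inequality. If $q>1$ and $|\{|K|>y\}|\le(b/y)^q$ for $y\ge y_0$, then every bounded density satisfies
\begin{equation}\label{eq:conv}
\|K*m\|_\infty\le y_0+\int_0^\infty\min\big(1,\|m\|_\infty(b/y)^q\big)\,dy=y_0+\frac q{q-1}\,b\,\|m\|_\infty^{1/q}.
\end{equation}

\begin{thm}\label{thm:conv}
There is $c_d>0$, depending only on $d$, with the following property. Assume \textbf{A} and \textbf{B}, and let $M$ be the maximum of $\rho$ on $[0,T]\times\T^d$. Suppose that $K\in L^d$, or more generally that $[K]M^{1/d}<c_d$. Then there are $\eta_0,C>0$, independent of $\tau$ and $\theta$, such that for $\eta\le\eta_0$ there is exactly one MPC trajectory, and
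\[
\|m^\tau-\rho\|_{L^\infty([0,T]\times\T^d)}\le C\eta .
\]
\end{thm}

\begin{proof}
Let $(w',m')$ be the equilibrium of Proposition \ref{prop:branch} on some window, which we shift to $[0,\tau]$, and let $\mu=m'(0)$. For small $\eta$ we have $\|\mu\|_\infty\le2M$ and $\|Dw'\|_\infty\le C$. By induction on the window, it suffices to show that every equilibrium $(w,m)$ from $\mu$ equals $(w',m')$.

Take $c_d=\frac14(2C_d)^{-1/d}$, and choose $b>[K]$ with $bM^{1/d}\le c_d$. Let $A=1+\|K*m\|_\infty+\|\Psi\|_{C^2}$. By \eqref{eq:conv} with $q=d$ and the first bound in \eqref{eq:density},
\[
A\le1+\|\Psi\|_{C^2}+y_0+2b\,(2C_dM)^{1/d}A\le1+\|\Psi\|_{C^2}+y_0+A/2 .
\]
So $A$, and hence $\|m\|_\infty$, is bounded independently of $\tau$, of the window and of the equilibrium.

Put $\zeta=m-m'$ and $z=w-w'$. Differentiating $\int z\zeta$ in time gives the Lasry--Lions identity \cite{LL}
\begin{equation}\label{eq:LL}
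Q:=\frac12\int_0^\tau\!\!\int(m+m')|Dz|^2=-\frac1\tau\int_0^\tau\!\!\int\zeta\,K*\zeta .
\end{equation}
We have $\partial_t\zeta-\Delta\zeta=\dv F$ with $F=mDz+\zeta Dw'$ and $\zeta(0)=0$. Thus
\[
\frac d{dt}\|\zeta\|_2^2\le\frac12\|F\|_2^2\le C\int m|Dz|^2+C\|\zeta\|_2^2 ,
\]
and Gronwall's lemma gives $\sup_t\|\zeta(t)\|_2^2+\int_0^\tau\|F\|_2^2\le CQ$. Moreover $|\hat\zeta(t,\xi)|\le|\xi|\int_0^\tau|\hat F(r,\xi)|\,dr$, so $\sum_{|\xi|\le R}|\hat\zeta(t,\xi)|^2\le CR^2\tau Q$ for every $R$. By Parseval's identity, \eqref{eq:LL} yields
\[
Q\le C\Big(\|K\|_1R^2\tau+\sup_{|\xi|>R}|\hat K(\xi)|\Big)Q .
\]
Choosing $R$ large and then $\tau$ small forces $Q=0$. Hence $m=m'$, and so $w=w'$.
\end{proof}

\section{Collapse for more singular kernels}

\subsection{Minimising equilibria}

In this section we assume \textbf{A} and the following.

\begin{itemize}
\item[\textbf{C}] $K(x)=-\kappa|x|^{-s}+K_0(x)$, where $\kappa>0$, $1\le s<2$, and $K_0$ is even and bounded.
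\end{itemize}

Since $K$ is even, the game has a potential \cite{LL}. Call $(m,u)$ \emph{admissible} if $m$ is a continuous flow of positive densities, both $m$ and $u$ are smooth on each of finitely many consecutive closed time intervals, and $\partial_tm=\Delta m-\dv(mu)$. Put
\[
\cL_{[r,t]}(m,u)=\int_r^t\!\!\int\Big(\frac12|u|^2+\frac1{2\tau}K*m\Big)m,\qquad
J(m,u)=\cL_{[0,\tau]}(m,u)+\int\Psi\,m(\tau).
\]
Let $\cV(\mu)$ be the infimum of $J$ over admissible pairs with $m(0)=\mu$.

\begin{defn}
An equilibrium from $\mu$ is \emph{minimising} if $J(m,-Dw)=\cV(\mu)$. An MPC trajectory is minimising if all its equilibria are.
\end{defn}

By Lemma \ref{lem:exist}, minimising trajectories exist for every $\tau$ and $\theta$. We measure their spread by the mean distance between two agents,
\[
\cD(m)=\iint|x-y|\,m(x)m(y)\,dx\,dy\le\sqrt d .
\]
If $\mathbf d_1$ is the $1$-Wasserstein distance, then
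\begin{equation}\label{eq:D}
\min_y\mathbf d_1(m,\delta_y)\le\cD(m),\qquad|\cD(m)-\cD(m')|\le2\,\mathbf d_1(m,m').
\end{equation}

\subsection{The energy of a cluster}

Let $\ell=(\tau/\kappa)^{1/(2-s)}$, and define
\[
S(m)=\int m\log m\ge0,\qquad I(m)=4\int|D\sqrt m|^2,\qquad U(m)=\frac{\ell^{s-2}}2\iint\frac{m(x)m(y)}{|x-y|^s}.
\]
Put $\cE=\frac12I-U$, and let $E_*$ be the infimum of $\cE$ over densities with $\sqrt m\in H^1$. In Lemmas \ref{lem:energy}--\ref{lem:step}, the constants $c,C>0$ depend only on $d$ and $s$, and we suppose that $\ell$ is small in terms of $d$ and $s$ and that
\begin{equation}\label{eq:small}
\ell\le\tau/6,\qquad\ell\,\big(\|K_0\|_\infty+\|\Psi\|_\infty+S(\rho_0)\big)\le1 .
\end{equation}

We use the time-symmetric form of the control cost known from Schr\"odinger bridges \cite{CGP}. With $v=u-D\log m$, an admissible pair satisfies
\[
\frac12\int|u|^2m=\frac12\int|v|^2m+\frac12I(m)+\frac d{dt}S(m).
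\]
The kernel $K_0$ contributes at most $1/(\ell\tau)$ in absolute value per unit time. Hence
\begin{equation}\label{eq:lower}
\cL_{[r,t]}(m,u)\ge\int_r^t\cE(m)-S(m(r))-\frac{t-r}{\ell\tau}.
\end{equation}
On the other hand, the control $u=D\log m$ keeps a density $m$ \emph{at rest}, at a cost of at most $\cE(m)+1/(\ell\tau)$ per unit time.

\begin{lem}\label{lem:energy}
We have $-C\ell^{-2}\le E_*\le-c\ell^{-2}$, and every density with $\sqrt m\in H^1$ satisfies
\begin{align}
I(m)&\le4\cE(m)+C\ell^{-2},\label{eq:fisher}\\
\cE(m)-E_*&\ge c\ell^{-2}\cD(m)-C\ell^{-1}.\label{eq:coercive}
\end{align}
Smooth positive densities give the same infimum $E_*$.
\end{lem}

\begin{proof}
Fix $q\in(d/2,d/s)$, with conjugate exponent $q'$. The Gagliardo--Nirenberg inequality for $\sqrt m$ gives $\|m\|_{q'}\le C(1+I)^{d/(2q)}$. Splitting at distance $r=(1+I)^{-1/2}$ and using H\"older's inequality,
\[
\int|x-y|^{-s}m(y)\,dy\le r^{-s}+Cr^{d/q-s}\|m\|_{q'}\le C(1+I)^{s/2}.
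\]
By Young's inequality $U\le\frac14I+C\ell^{-2}$, which gives \eqref{eq:fisher} and the lower bound on $E_*$. The embedding $H^1\subset L^{2q'}$ also makes $\cE$ a continuous function of $\sqrt m\in H^1$, which gives the last claim. A bump of width $L\ell$ has $\cE\le(CL^{-2}-cL^{-s})\ell^{-2}$, and a large fixed $L$ gives the upper bound on $E_*$.

If $\cE(m)>0$, then \eqref{eq:coercive} follows from this upper bound. Suppose that $\cE(m)\le0$, so that $I(m)+U(m)\le C\ell^{-2}$. We use IMS localisation \cite{Simon}, averaged over translations. Let $\alpha$ be $1$-periodic, equal to $0$ on $[\ell,\frac12-\ell]$ and to $\pi/2$ on $[\frac12+\ell,1-\ell]$, and affine in between. Fix a coordinate $i$. For $z\in[0,1]$ put $f_z(x)=\cos^2\alpha(x_i-z)$, and split $m$ into $n_1=f_zm$ and $n_2=(1-f_z)m$. Let
\[
k(x,y)=\int_0^1\big[f_z(x)(1-f_z(y))+f_z(y)(1-f_z(x))\big]\,dz .
\]
For a sharp cut, $k$ would equal $2|x_i-y_i|$. The transition zones affect a set of $z$ of measure at most $8\ell$, so $k$ differs from $2|x_i-y_i|$ by at most $8\ell$.

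Since $I$ is homogeneous of degree one and $U$ of degree two, a function $n\ge0$ of mass $M\le1$ satisfies $\cE(n)\ge M^2E_*$. The masses $M_1,M_2$ of $n_1,n_2$ satisfy $\int_0^1(M_1^2+M_2^2)\,dz=1-\iint k\,m\otimes m$. Also $I(n_1)+I(n_2)=I(m)+4\int\alpha'(x_i-z)^2m$, and $\int_0^1\alpha'^2\le C/\ell$. Integrating $\cE(n_1)+\cE(n_2)\ge(M_1^2+M_2^2)E_*$ over $z$ therefore gives
\[
\cE(m)+\frac C\ell+\frac{\ell^{s-2}}2\iint\frac{k(x,y)}{|x-y|^s}\,m\otimes m\ \ge\ E_*+|E_*|\iint k\,m\otimes m .
\]
By Jensen's inequality, the third term on the left is at most
\[
\ell^{s-2}\iint|x-y|^{1-s}m\otimes m+8\ell U\le\ell^{s-2}\big(2\ell^{2-s}U\big)^{(s-1)/s}+8\ell U\le C/\ell .
\]
Thus $\cE(m)-E_*\ge2|E_*|\iint|x_i-y_i|\,m\otimes m-C/\ell$. Summing over $i$ proves \eqref{eq:coercive}.
\end{proof}

Next we show that a cluster can be formed from any density at cost $C/\ell$. A competitor that first travels and then rests is also used in \cite[Section 3.2]{BrC}.

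\begin{lem}\label{lem:gather}
For every smooth positive density $\mu$ and every $t\in[3\ell,\tau]$, some admissible pair starting from $\mu$ satisfies $\cL_{[0,t]}\le tE_*+C/\ell$. In particular $\cV(\mu)\le\tau E_*+C/\ell$.
\end{lem}

\begin{proof}
Choose a smooth positive density $m_*$ with $\cE(m_*)\le E_*+1$. By \eqref{eq:fisher}, $I(m_*)\le C\ell^{-2}$. The Cauchy--Schwarz inequality gives $I(P_\sigma m)\le\min(I(m),d/(2\sigma))$ for any density $m$. Put $\sigma(r)=r+r^2/\ell^2$. We use three stages, each of duration $\ell$.

First follow $m=P_{\sigma(r)}\mu$ for $0\le r\le\ell$, with $u=(1-\dot\sigma)D\log m$. Then $\int|u|^2m\le4r^2\ell^{-4}d/(2\sigma)\le2d\ell^{-2}$.

Next interpolate linearly between $P_{1+\ell}\mu$ and $P_{1+\ell}m_*$, with $mu=Dm-D\Delta^{-1}\partial_tm$. Both densities are bounded below, and bounded in $C^2$, by constants depending only on $d$. So $|u|\le C/\ell$.

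Finally follow $m=P_{\sigma(r)}m_*$ with $r$ decreasing from $\ell$ to $0$, using $u=(1+\dot\sigma(r))D\log m$. Then $\int|u|^2m\le(8+8r^2\ell^{-4})I(m)\le C\ell^{-2}$.

The Riesz part of the interaction is negative, so the three stages cost at most $C/\ell$. Resting at $m_*$ for the remaining time costs at most $(t-3\ell)(E_*+1+1/(\ell\tau))\le tE_*+C/\ell$.
\end{proof}

\subsection{The collapse}

When $\theta$ is small, the agents carry out only the beginning of each plan, so we must rule out that they postpone gathering for ever. We do this by inserting a period of rest into the unused part of the plan, as in economic MPC \cite{Grune}.

\begin{lem}\label{lem:step}
If $(w,m)$ is a minimising equilibrium from $\mu$, then
\[
\cL_{[0,\theta\tau]}(m,-Dw)+\cV(m(\theta\tau))\le\cV(\mu)+\theta\tau E_*+C\theta/\ell .
\]
\end{lem}

\begin{proof}
It suffices to lengthen the part of the plan on $[\theta\tau,\tau]$ by a time $\theta\tau$, at an extra cost of at most $\theta\tau E_*+C\theta/\ell$. If $\theta\ge1/2$, append the pair of Lemma \ref{lem:gather} with $t=\theta\tau$. The terminal cost changes by at most $2\|\Psi\|_\infty\le2/\ell$.

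Let $\theta<1/2$, and put $y(t)=\int_t^\tau(\cE(m)-E_*)$, which is nonincreasing. For $t\le\tau/2$, replacing the plan after time $t$ by the pair of Lemma \ref{lem:gather} cannot lower $J$. With \eqref{eq:lower}, this gives $y(t)\le C/\ell+S(m(t))$. By the Jensen and Sobolev inequalities,
\[
S(m)\le d\log\|m\|_{d/(d-1)}\le C\big(1+\|Dm\|_1\big)\le C\big(1+\sqrt{I(m)}\big).
\]
Using \eqref{eq:fisher} and $E_*\le0$, we obtain $y\le C_1(\ell^{-1}+\sqrt{-y'})$ on $[0,\tau/2]$. If $y(\tau/2)>2C_1/\ell$, then $(1/y)'\ge1/(4C_1^2)$ on this interval, and so $y(\tau/2)\le8C_1^2/\tau$. In either case $y(\tau/2)\le C/\ell$.

Hence $\cE(m(t_*))\le E_*+C/(\ell\tau)$ for some $t_*\in[\tau/2,\tau]$. Inserting a rest of length $\theta\tau$ at time $t_*$ has the required cost.
\end{proof}

\begin{thm}\label{thm:collapse}
Assume \textbf{A} and \textbf{C}. For all sufficiently small $\tau$ and all $\theta\in(0,1]$, every minimising MPC trajectory satisfies
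\begin{equation}\label{eq:collapse}
\frac1T\int_0^T\cD(m^\tau(t))\,dt\le C\left(\frac{\tau^{s-1}}\kappa\right)^{1/(2-s)},
\end{equation}
where $C$ depends only on $d$ and $s$. If $s>1$, then also
\begin{equation}\label{eq:pareto}
\max_xw_0(0,x)\le-c\,\tau^{-s/(2-s)},
\end{equation}
with $c>0$ independent of $\tau$ and $\theta$.
\end{thm}

\begin{rmk}
Let $s>1$ and assume \textbf{B} as well. On the trajectory of Proposition \ref{prop:branch} the costs $w_n$ stay bounded. By \eqref{eq:pareto}, every agent in the first window is therefore strictly better off in the collapsing equilibrium. One can also follow the trajectory of Proposition \ref{prop:branch} up to a chosen time and minimising equilibria afterwards. The smallness required of $\tau$ in \eqref{eq:collapse} depends on the starting density only through its entropy, so the collapse can be made to begin at any time in $[0,T)$.
\end{rmk}

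\begin{proof}
The right-hand side of \eqref{eq:collapse} is $C\ell/\tau$, so the bound is trivial if $\ell>\tau/6$. Otherwise \eqref{eq:small} holds for small $\tau$, and we may take $\tau\le T$.

Put $T_1=t_{N-1}+\tau\in[T,2T]$. Join the executed parts of the first $N-1$ plans and the whole of the last plan. This gives an admissible pair $(m,u)$ on $[0,T_1]$ with $m=m^\tau$ on $[0,T]$. Summing Lemma \ref{lem:step} over the first $N-1$ windows, and using Lemma \ref{lem:gather},
\[
\cL_{[0,T_1]}(m,u)+\int\Psi\,m(T_1)\le\cV(\rho_0)+t_{N-1}E_*+\frac{Ct_{N-1}}{\ell\tau}\le T_1E_*+\frac{CT_1}{\ell\tau}.
\]
By \eqref{eq:small}, \eqref{eq:lower} and \eqref{eq:coercive}, the left-hand side is at least
\[
T_1E_*+c\ell^{-2}\int_0^{T_1}\cD(m)-\frac{CT_1}{\ell\tau}.
\]
Comparing the two bounds proves \eqref{eq:collapse}.

Now let $s>1$, so that $\ell/\tau\to0$. Write $(w,m)=(w_0,m_0)$, and allow constants to depend on the data. Differentiating $\int wm$ in time gives
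\[
\int w(0)\rho_0=\int_0^\tau\!\!\int\Big(\frac12|Dw|^2+\frac1\tau K*m\Big)m+\int\Psi\,m(\tau)\le2\cV(\rho_0)+\|\Psi\|_\infty\le2\tau E_*+C/\ell .
\]
It remains to bound the oscillation of $w(0)$. Let $a=\tau^{-1}(1+\|K*m\|_\infty+\|\Psi\|_{C^2})$. By \eqref{eq:conv} with $q=d/s$ and the second bound in \eqref{eq:density}, $a\le C\tau^{-1}(1+a^{s/2})$. Hence $a\le C\ell^{-2}$. The periodic heat kernel at time $\ell$ lies between $e^{-C/\ell}$ and $e^{C/\ell}$. So \eqref{eq:compare} with $r=\ell$ shows that the oscillation of $w(0)=-2\log\phi(0)$ is at most $C/\ell$. Thus $w(0)\le-c\tau\ell^{-2}+C/\ell$ everywhere, which gives \eqref{eq:pareto}.
\end{proof}

\section{Applications}

\subsection{The exponent $d$ is sharp}

\begin{cor}
Fix $d$, $T$, $g$ and $\rho_0$ as in \textbf{A}, and $\beta\in[1/2,1]$. Let $\tau\to0$, with $\theta=\theta(\tau)$ such that $\eta\to0$.
\begin{enumerate}
\item If $q\ge d$, then for every $K\in L^q$ for which \textbf{B} holds, the MPC trajectory is eventually unique and $m^\tau\to\rho$ uniformly.
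\item If $1\le q<d$ and $\varepsilon>0$, there is a kernel with $\|K\|_q\le\varepsilon$ for which \textbf{B} holds, but all minimising MPC trajectories satisfy
\[
\int_0^T\min_y\mathbf d_1(m^\tau,\delta_y)\,dt\to0,\qquad\liminf_{\tau\to0}\int_0^T\mathbf d_1(m^\tau,\rho)\,dt\ge\frac12\int_0^T\cD(\rho)\,dt>0 .
\]
\end{enumerate}
\end{cor}

\begin{proof}
The first part is Theorem \ref{thm:conv}. For the second, choose $1<s<\min(2,d/q)$ and $K=-\kappa|x|^{-s}$. For small $\kappa$ we have $\|K\|_q\le\varepsilon$, and \textbf{B} holds by Lemma \ref{lem:small}. Now apply \eqref{eq:collapse} and \eqref{eq:D}.
\end{proof}

\subsection{Keller--Segel and Riesz interactions}

If $K$ is a negative multiple of the Green function of $-\Delta$ on the torus, then \eqref{eq:brs} is the parabolic--elliptic Keller--Segel equation. For $d=2$ this kernel lies in $L^2$. Theorem \ref{thm:conv} therefore derives the equation from MPC for every strength of attraction, at all times before blow-up. The same holds in every dimension $d\ge2$ for $K=-\kappa|x|^{-s}$ with $0<s<1$.

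For $d=3$ the kernel satisfies \textbf{C} with $s=1$, and lies exactly on the threshold. To see that both behaviours occur, take any $d\ge2$, $s=1$, $g=0$ and $\rho_0\equiv1$, so that $\rho\equiv1$. By Theorems \ref{thm:conv} and \ref{thm:collapse}, there are $0<\kappa_1\le\kappa_2$, depending only on $d$, such that the following holds for small $\tau$.
\begin{itemize}
\item If $\kappa<\kappa_1$, the only MPC trajectory is $m^\tau\equiv1$.
\item If $\kappa>\kappa_2$, every minimising trajectory has $\frac1T\int_0^T\cD(m^\tau)\le\frac12\cD(1)$, and so stays away from $\rho$.
\end{itemize}
Neither constant depends on $K_0$. The failure therefore persists if the kernel is set to zero outside an arbitrarily small ball, which makes it arbitrarily small in any given $L^q$ with $q<d$. In particular, the smallness condition on $[K]$ in Theorem \ref{thm:conv} cannot be removed.

\section{Conclusion and future perspectives}

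In the setting of assumption \textbf{A}, the $O(\tau)$ approximation of MPC by a smooth BRS solution needs no derivatives of the interaction kernel. It holds for some trajectory whenever $K\in L^1$, and for every trajectory whenever $K\in L^d$. Below the exponent $d$, a short horizon no longer prevents coordination. The agents can agree to gather, and for the Riesz kernels with $1<s<2$ the potential of the game selects this outcome.

Several questions remain. We have not located the cluster or described its motion, and the collapse is proved only in time average. The critical value of $\kappa$ at $s=1$ is not determined. The range $s\ge2$ is not covered by Theorem \ref{thm:collapse}. Finally, the proofs use constant noise and a quadratic control cost, and they do not treat the $N$-player game.

\appendix
\section*{Appendix}
\section{Two existence results}

\begin{lem}\label{lem:exist}
Under \textbf{A} and \textbf{C}, there is a minimising equilibrium from every smooth positive density $\mu$.
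\end{lem}

\begin{proof}
We use \cite[Proposition 3.1]{BrC}, in the following special case. For a smooth even kernel, $J$ attains its minimum over distributional solutions of $\partial_tm=\Delta m-\dv(mu)$, $m(0)=\mu$, and every minimiser has the form $(m,-Dw)$ for a classical solution of \eqref{eq:mfg}.

Apply this to even mollifications $K_\varepsilon$ of $K$, obtaining $(w_\varepsilon,m_\varepsilon)$. Fix $q\in(d/2,d/s)$, and let $A_\varepsilon=1+\|K_\varepsilon*m_\varepsilon\|_\infty+\|\Psi\|_{C^2}$. By H\"older's inequality and the second bound in \eqref{eq:density},
\[
A_\varepsilon\le C+\|K\|_q\|m_\varepsilon\|_\infty^{1/q}\le C+CA_\varepsilon^{d/(2q)},
\]
with $C$ independent of $\varepsilon$. So $A_\varepsilon$ and $m_\varepsilon$ are bounded.

We now apply linear parabolic theory \cite{LSU}. The function $e^{-w_\varepsilon/2}$ solves a heat equation with bounded potential and smooth terminal data. It is therefore bounded above and below, and $Dw_\varepsilon$ is uniformly bounded and H\"older continuous. Then $m_\varepsilon$ is uniformly H\"older continuous, and Schauder estimates bound all derivatives of $w_\varepsilon$ and $m_\varepsilon$. A subsequence converges smoothly to an equilibrium for $K$. Since $K_\varepsilon\to K$ in $L^1$, the comparison with any fixed admissible pair passes to the limit.
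\end{proof}

\begin{lem}\label{lem:small}
Assume \textbf{A}, and let $T'>0$ and $\beta\in[1/2,1]$. If $\|K\|_1$ is small enough in terms of $\rho_0$, $\Psi$ and $T'$, then \eqref{eq:brs} has a smooth solution on $[0,T']$.
\end{lem}

\begin{proof}
Use the norms and the operator $\cF$ from the proof of Proposition \ref{prop:branch}, with the single interval $[0,T']$. For a vector field $F$ put $\rho_F=P_t\rho_0+\cF F$ and
\[
\Gamma(F)=\rho_FD\Psi+\beta\rho_F\,DK*\rho_F .
\]
A fixed point of $\Gamma$ gives a solution $\rho_F$. We have $\|\cF F\|_{0,\lambda}\le\lambda^{-1/2}\|F\|_{0,\lambda}$ and $\|DK*\cF F\|_{0,\lambda}\le\|K\|_1\|F\|_{0,\lambda}$. Fix $\lambda$ so that the first term of $\Gamma$ has Lipschitz constant at most $1/4$ for $\|\cdot\|_{0,\lambda}$. On the ball of radius $1+4\|(P_t\rho_0)D\Psi\|_{0,\lambda}$, the second term has size and Lipschitz constant $O(\|K\|_1)$. So $\Gamma$ is a contraction of this ball when $\|K\|_1$ is small.

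Along the iterates $F_k=\Gamma^k(0)$, both $\rho_{F_k}$ and $DK*\rho_{F_k}$ are bounded in $\|\cdot\|_{0,0}$. The product estimate
\[
\|ff'\|_{j,\lambda'}\le2^j\big(\|f\|_{j,\lambda'}\|f'\|_{0,0}+\|f\|_{0,0}\|f'\|_{j,\lambda'}\big)
\]
and \eqref{eq:F} give $\|F_{k+1}\|_{j,\lambda'}\le C_j+C_j\,\omega(\lambda')\|F_k\|_{j,\lambda'}$, with $C_j$ independent of $k$ and $\lambda'$. Taking $\lambda'$ large bounds the iterates in $\|\cdot\|_{j,\lambda'}$ for each $j$. The solution is thus smooth in space, and by the equation also in time.
\end{proof}

\end{document}
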